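\documentclass[twoside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Dev}{\mathfrak{D}}

\begin{document}

\title[Nearly nonexpansive mappings with unknown defects]{What must be known
about the defects to approximate common fixed points of a sequence of nearly
nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C$ be a closed convex set, not contained in a line, in a real Hilbert
space $H$. Let $T_n:C\to H$ satisfy $\|T_nx-T_ny\|\le\|x-y\|+a_n$ with
$a_n\to0$, and converge pointwise to a mapping whose fixed point set is
$\cF=\bigcap_n\Fix(T_n)\ne\emptyset$. The projection method of Karahan and
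\"Ozdemir for strongly monotone Lipschitzian variational inequalities over
$\cF$ uses step sizes with $a_n/\alpha_n\to0$. We determine how far this
requirement can be relaxed by any method based on point evaluations. If
$\{a_n\}$ is only known to lie in a family $\cN$, then an always convergent
method exists if and only if the indices can be divided into consecutive finite
blocks $I_k$ such that every member of $\cN$ satisfies
\[
\min_{n\in I_k}a_n\le2^{-k}\quad\text{for all large }k.
\]
Otherwise not even a randomized method can guarantee almost sure weak
convergence to some point of $\cF$. In that case, if $C$ is bounded and contains
$0$, the least worst-case asymptotic error for the minimum norm point of $\cF$
is exactly $\frac12\sup_{x\in C}\|x\|$. For deterministic methods on the unit
ball of $\ell^2$, this lower bound already holds for affine mappings with a
unique common fixed point.
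\end{abstract}

\maketitle

\section{Introduction}

In what follows $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed
and convex, and $P_C$ is the metric projection onto $C$. For $U:C\to H$ we write
$\Fix(U)=\{x\in C:Ux=x\}$, and we call
\[
d(U)=\sup\{\|Ux-Uy\|-\|x-y\|:x,y\in C\}
\]
the \emph{defect} of $U$. Thus $U$ is nonexpansive exactly when $d(U)=0$. By a
\emph{null sequence} we mean a sequence of nonnegative numbers tending to zero.
Mappings $T_n:C\to H$ form a \emph{sequence of nearly nonexpansive mappings}
with respect to a null sequence $\{a_n\}$ if $d(T_n)\le a_n$ for all $n\ge1$;
see \cite{WSY,SKS}. We call such a sequence \emph{admissible} if
$Tx=\lim_nT_nx$ exists for every $x\in C$ and
\[
\Fix(T)=\cF:=\bigcap_{n=1}^\infty\Fix(T_n)\ne\emptyset .
\]
Then $T$ is nonexpansive, so $\cF$ is closed and convex.

Let $A:C\to H$ be $L$-Lipschitzian and $\kappa$-strongly monotone, where
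$L,\kappa>0$; the second property means that
$\langle Ax-Ay,x-y\rangle\ge\kappa\|x-y\|^2$ on $C$. There is exactly one
$x^*\in\cF$ with
\begin{equation}\label{VI}
\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in\cF .
\end{equation}
For $A=I$ it is the minimum norm common fixed point $P_{\cF}0$.

In 2001, Yamada \cite{Yam} introduced the hybrid steepest descent method for
variational inequalities of this kind over fixed point sets of nonexpansive
mappings. Ceng, Ansari and Yao \cite{CAY} gave a projected version for
$A=\mu F-\rho V$, where $F$ is Lipschitzian and strongly monotone, $V$ is
Lipschitzian, and the restrictions on $\mu$ and $\rho$ make $A$ strongly
monotone. In 2012, Sahu, Kang and Sagar \cite{SKS} carried that method over to
admissible sequences.

In 2014, Karahan and \"Ozdemir \cite{KO} combined it with the two-step scheme of
Wang and Xu \cite{WX}. For a nonexpansive $S:C\to H$ they considered
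\begin{equation}\label{KO}
\begin{cases}
y_n=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\
x_{n+1}=P_C[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T_ny_n].
\end{cases}
\end{equation}
Their Theorem 1 gives strong convergence to the solution of \eqref{VI} for
admissible sequences. Its hypotheses include
\begin{gather}
\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad
|\alpha_n-\alpha_{n-1}|/\alpha_n\to0,\label{steps}\\
\sup_{x\in X}\|T_{n+1}x-T_nx\|/\alpha_n\to0
\quad\text{for each bounded }X\subset C,\label{slow}\\
a_n/\alpha_n\to0.\label{coupling}
\end{gather}
Condition \eqref{coupling} obliges the user to know a rate of decay of the
defects before choosing the step sizes. One may hope that this is a feature of
the particular scheme. Indeed, every $T_n$ fixes the solution exactly, and an
adaptive method could try to estimate the defects from the values it computes.

The closest negative results known to us concern other problems. Bakushinskii
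\cite{Bak} showed that an ill-posed linear equation has no convergent
regularization, in the worst-case sense, that ignores the noise level. There
the true solution need not satisfy the perturbed equation. This difference
matters, since Theorem \ref{upper}(b) below uses the exact equations
$T_nx=x$ on $\cF$ to avoid any knowledge of the defects in several cases.
Neumann \cite{Neu} classified the computational difficulty of finding fixed
points and rates of convergence for one nonexpansive mapping, a setting in which
convergent iterations do exist. Ben-Artzi, Hansen, Nevanlinna and Seidel
\cite{BHNS} proved that general infinite linear systems cannot be solved from
their matrix entries by a single passage to the limit.

In this paper we find the exact extent to which \eqref{coupling} can be
weakened. Suppose that $\{a_n\}$ is only known to belong to a family $\cN$ of
null sequences. The relevant property of $\cN$ is the following \emph{block
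condition}.
\begin{itemize}
\item[(B)] There are integers $0=m_0<m_1<m_2<\cdots$ such that, with
$I_k=\{m_{k-1}+1,\dots,m_k\}$, each $\{a_n\}\in\cN$ satisfies
$\min_{n\in I_k}a_n\le2^{-k}$ for all but finitely many $k$.
\end{itemize}
Under (B), Theorem \ref{positive} solves \eqref{VI} with one evaluation of each
$T_n$ and without \eqref{slow}. Our main result, Theorem \ref{negative}, is the
converse. If (B) fails and $C$ is not contained in a line, then no method based
on point evaluations always converges to a common fixed point, even under
\eqref{slow}. If $C$ is also bounded and contains $0$, Theorems \ref{negative}
and \ref{upper} give the exact error that remains for $P_{\cF}0$. For families
of nonincreasing sequences, (B) holds precisely when one choice of step sizes
satisfies \eqref{steps} and \eqref{coupling} for the whole family. For general
families, (B) is strictly weaker.

\section{Preliminaries}

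The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.
We put $R=\sup_{x\in C}\|x\|\in[0,\infty]$, and we measure the deviation of two
mappings on the whole of $C$:
\[
\Dev(U,U')=\sup_{x\in C}\|Ux-U'x\|.
\]
By the triangle inequality, $d$ is a convex function of the mapping and
\begin{equation}\label{defect}
d(U)\le d(U')+2\Dev(U,U').
\end{equation}
Let $\Omega(\cN)$ be the set of admissible sequences that are nearly
nonexpansive with respect to some member of $\cN$.

A \emph{deterministic method} acts on an input $\{T_n\}$ as follows. At time
$t=1,2,\dots$ it selects an index $n_t$ and a point $q_t\in C$, receives the
exact value $T_{n_t}q_t$, and outputs a point $z_t\in H$. Its choices are
arbitrary functions of the values received so far. They may use complete
knowledge of $C$, $A$ and $\cN$, and they need not be continuous or computable.
Every iteration with finitely many evaluations per step fits this description,
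after repeating outputs or adding idle evaluations. In a \emph{randomized
method} the choices also depend on a random seed, and $n_t,q_t,z_t$ are assumed
to be random variables for each admissible input. Deterministic methods are a
special case.

The first two lemmas serve for the convergence results.

\begin{lemma}[\cite{Xu}]\label{xu}
Let $s_j\ge0$ and $s_{j+1}\le(1-b_j)s_j+b_jc_j$ for all large $j$, where
$b_j\in[0,1]$, $\sum_jb_j=\infty$ and $\limsup_jc_j\le0$. Then $s_j\to0$.
\end{lemma}

The next lemma adapts classical arguments of Opial \cite{Op} and Baillon
\cite{Bai}.

\begin{lemma}\label{cluster}
Let $\{T_n\}$ be admissible.
\begin{enumerate}
\item[(i)] If $n_j\to\infty$, $x_j\in C$, $x_j\rightharpoonup z$ and
$x_j-T_{n_j}x_j\to0$, then $z\in\cF$.
\item[(ii)] Let $C$ be bounded, let $u_1\in C$, and put
\begin{equation}\label{means}
u_{n+1}=P_CT_nu_n,\qquad\bar u_n=\frac1n\sum_{i=1}^nu_i .
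\end{equation}
Then all weak cluster points of $\{\bar u_n\}$ lie in $\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $z\in C$ and
\[
\|x_j-Tz\|\le\|x_j-T_{n_j}x_j\|+\|x_j-z\|+d(T_{n_j})+\|T_{n_j}z-Tz\|,
\]
where the right side is $\|x_j-z\|+o(1)$. On the other hand, weak convergence
gives $\|x_j-Tz\|^2-\|x_j-z\|^2\to\|z-Tz\|^2$. Hence $Tz=z$.

(ii) Let $z$ be a weak cluster point and $z'=P_CTz$. Then
$\|u_{i+1}-z'\|\le\|u_i-z\|+d(T_i)+\|T_iz-Tz\|$. Since $C$ is bounded,
\[
\|u_{i+1}-z'\|^2-\|u_i-z'\|^2\le2\langle u_i-z,z'-z\rangle-\|z'-z\|^2+o(1).
\]
Average over $i\le n$ and let $\bar u_n\rightharpoonup z$ along a subsequence.
This yields $z'=z$. For $p\in\cF$, the projection inequality now gives
\[
\|Tz-z\|^2+\|z-p\|^2\le\|Tz-p\|^2\le\|z-p\|^2,
\]
so $Tz=z$.
\end{proof}

For the lower bounds we shall lead a method towards a point by means of a weak
contraction, and then create new fixed points where the method has not looked.
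The following notion lists what is needed to repeat this indefinitely.

A \emph{trap} consists of a convex set $\cK$ of mappings $C\to H$ and a rooted
tree. Each vertex, called a \emph{state}, carries a nonexpansive mapping
$B\in\cK$ and a point $p\in\Fix(B)$. The root has depth $0$. We require three
properties.
\begin{itemize}
\item[(T1)] If $(B',p')$ is a child of a state $(B,p)$ of depth $s$, then
$\Fix(B')\subset\Fix(B)$ and $\Dev(B,B')\le2^{-s-1}$.
\item[(T2)] On every infinite branch $(B_s,p_s)_{s\ge0}$, the uniform limit
$B_\infty$ of $B_s$ satisfies
$\emptyset\ne\Fix(B_\infty)\subset\bigcap_s\Fix(B_s)$.
\item[(T3)] For every state $(B,p)$ and every $\varepsilon\in(0,\frac14]$ there
is a nonexpansive $G\in\cK$, with $\Fix(G)=\{p\}$ and
$\Dev(G,B)\le\varepsilon$, that has the following property. For any finitely
many points $q_1,\dots,q_t\in C$ there are a child $(B',p')$ and a mapping
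$U\in\cK$ such that
\[
\Dev(U,B)\le\varepsilon,\qquad\Fix(B')\subset\Fix(U),\qquad
Uq_i=Gq_i\quad(1\le i\le t).
\]
\end{itemize}
We call the trap \emph{strong} if the points $q_i$ in (T3) may also be random.
The child and $U$ must then be nonrandom, and the $t$ equalities must hold
together outside an event of probability at most $\varepsilon$.

\begin{lemma}\label{plane}
Suppose that $C$ is not contained in a line. Let $u,v\in C$ be distinct and let
$\theta>0$. There are a plane rectangle $Q\subset C$ and a strong trap, with
$\cK$ the set of Lipschitzian mappings $C\to Q$, such that on every infinite
branch
\[
\|p_s-v\|\le\theta\quad(s\text{ even}),\qquad
\|p_s-u\|\le\theta\quad(s\text{ odd}),
\]
and $B_\infty$ is the projection onto a segment that contains a point within
distance $\theta$ of $u$.
\end{lemma}

\begin{proof}
The set $C$ contains a nondegenerate triangle with $u$ and $v$ as two of its
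vertices. Choose distinct points $c$ and $c+\ell e$ in its relative interior,
within $\theta/2$ of $u$ and $v$ respectively, where $\ell>0$ and $\|e\|=1$. Let
$f\perp e$ be a unit vector parallel to the triangle. For a compact interval
$J$ put
\[
Q(J)=\{c+\xi e+\zeta f:0\le\xi\le\ell,\ \zeta\in J\}.
\]
Take $J_0=[0,b]$, with $0<b\le\frac12\min\{1,\theta\}$ so small that
$Q:=Q(J_0)\subset C$.

The states of depth $s$ are the chains $J_0\supset J_1\supset\dots\supset J_s$
of nondegenerate compact intervals with lengths $|J_i|\le2^{-i-1}$. Children
are obtained by adding one interval. Such a chain carries $B=P_{Q(J_s)}$ and a
corner $p$ of $Q(J_s)$, chosen with $\xi=\ell$ for even $s$ and with $\xi=0$ for
odd $s$.

The two coordinates of $P_{Q(J)}x$ are the points of $[0,\ell]$ and $J$ nearest
to $\langle x-c,e\rangle$ and $\zeta(x):=\langle x-c,f\rangle$. Hence
$\Dev(P_{Q(J)},P_{Q(J')})\le|J|$ whenever $J'\subset J$. This gives (T1). It
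also shows that $B_\infty$ is the projection onto the segment
$Q(\bigcap_sJ_s)$. Property (T2) and the assertions about branches follow.

To prove (T3), put $\chi=\varepsilon/(1+\ell)$ and $Gx=Bx+\chi(p-Bx)$. This is a
contraction into $Q$ that fixes $p$, and $\Dev(G,B)\le\varepsilon$. Let
$q_1,\dots,q_t$ be random points, $t\ge1$. Divide $J_s$ into
$M\ge t/\varepsilon$ equal intervals. At most $t$ of their interiors contain one
of the numbers $\zeta(q_i)$. Therefore some interior $O$ does so with
probability at most $t/M\le\varepsilon$; for nonrandom points, $O$ contains none
of them. Choose a nondegenerate compact interval $J_{s+1}\subset O$. Since
$M\ge4$, it defines a child. Take a Lipschitzian $\varphi:\mathbb R\to[0,1]$
that is $0$ on $J_{s+1}$ and $1$ outside $O$, and set
\[
Ux=Bx+\chi\,\varphi(\zeta(x))\,(p-Bx).
\]
Then $U\in\cK$ and $\Dev(U,B)\le\varepsilon$. Moreover, $U$ fixes every point of
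$Q(J_{s+1})$, and $Ux=Gx$ whenever $\zeta(x)\notin O$.
\end{proof}

In infinite dimensions the new fixed points can be placed in a direction
orthogonal to all the evaluation points. This device is familiar from oracle
lower bounds; see \cite{Nem}.

\begin{lemma}\label{affine}
Let $C$ be the closed unit ball of $H=\ell^2$ and let $0<\theta<1$. There is a
trap, with $\cK$ the set of restrictions to $C$ of continuous affine mappings of
$H$, such that on every infinite branch $\|p_s\|\ge1-\theta$ for all $s$, and
$B_\infty$ has exactly one fixed point, whose norm is at most $\theta$.
\end{lemma}

\begin{proof}
Let $\{e_i\}$ be the standard basis. A state is described by a
finite-dimensional subspace $W$, a point $c\in W$, a unit vector $h\perp W$ and
a self-adjoint operator $D$. It carries
\[
Bx=x-D(x-c),\qquad p=c+(1-\theta)h.
\]
At the root, $W=\{0\}$, $c=0$, $h=e_1$ and $D=0$. To form a child of a state of
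depth $s$, choose a finite-dimensional subspace $E$ containing $W$, $h$ and
$e_{s+1}$, and orthonormal vectors $f,h'\in E^\perp$. With
$\tau=2^{-s-1}\theta$, the child is described by $h'$ and
\[
W'=E+\mathbb Rf,\qquad c'=c+\tau f,\qquad D'=D+2^{-s-2}P_{W'} .
\]
At every state $\|c\|\le\theta$, $0\le D\le I$ and $\ker D=W^\perp$. Thus $B$ is
nonexpansive and $\Fix(B)=C\cap(c+W^\perp)$. This set contains $p$, and
$\|p\|\ge1-\theta$. Since $f\perp W$, we have $c'+W'^\perp\subset c+W^\perp$ and
\[
B'x=Bx-2^{-s-2}P_{W'}(x-c').
\]
This proves (T1).

Along an infinite branch, $c_s$ tends to a point $c_\infty$ with
$\|c_\infty\|\le\theta$ and $c_\infty-c_s\perp W_s$. Also
$B_\infty x=x-D_\infty(x-c_\infty)$, where
$D_\infty=\sum_{s\ge1}2^{-s-1}P_{W_s}$. This operator is injective because
$e_s\in W_s$ for all $s\ge1$. So $\Fix(B_\infty)=\{c_\infty\}$, and (T2) holds.

For (T3), put $\chi=\varepsilon/(2+\tau^{-1})$ and $Gx=Bx+\chi(p-Bx)$. On $C$ we
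have $\|p-Bx\|\le\|p-x\|\le2$. Hence $G$ is a contraction that fixes $p$ and
satisfies $\Dev(G,B)\le\varepsilon$. Given $q_1,\dots,q_t$, form a child with a
subspace $E$ that contains these points, and define the affine mapping
\[
Ux=Bx+\chi\bigl[p-BP_Ex-\tau^{-1}\langle x,f\rangle(p-c)\bigr].
\]
The bracket has norm at most $2+\tau^{-1}$ on $C$, so
$\Dev(U,B)\le\varepsilon$. Clearly $U=G$ on $C\cap E$. If $x\in\Fix(B')$, then
$Bx=x$, $P_Ex=c$ and $\langle x,f\rangle=\tau$. As $Bc=c$, the bracket vanishes
and $Ux=x$.
\end{proof}

\section{Main Results}

We begin with the sufficiency of (B). The method below does not try to identify
the mappings with small defect. It waits for a block on which all the mappings
nearly agree at the current point.

\begin{theorem}\label{positive}
Let $\cN$ satisfy \textup{(B)} with blocks $I_k$, let $\{T_n\}\in\Omega(\cN)$,
and let $A:C\to H$ be $L$-Lipschitzian and $\kappa$-strongly monotone. Take
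$x_1\in C$ and $k_0=0$, and for $j\ge1$ define
\begin{equation}\label{method}
\begin{cases}
k_j=\min\bigl\{k>k_{j-1}:\|T_nx_j-T_{m_k}x_j\|\le2^{-j}
\text{ for all }n\in I_k\bigr\},\\
w_j=T_{m_{k_j}}x_j,\qquad y_j=P_C\bigl[\tfrac12(x_j+w_j)\bigr],\\
x_{j+1}=P_C\bigl[y_j-j^{-1}Ay_j\bigr].
\end{cases}
\end{equation}
This iteration is well defined, evaluates each $T_n$ once, and converges
strongly to the solution $x^*$ of \eqref{VI}.
\end{theorem}

\begin{proof}
For fixed $j$ the sequence $\{T_nx_j\}_n$ is Cauchy, so $k_j$ exists. The $j$th
iteration uses only the values $T_nx_j$ with $m_{k_{j-1}}<n\le m_{k_j}$. Put
$\alpha_j=1/j$. The estimates below are for large $j$; in particular, we assume
$\alpha_j\le\min\{\kappa/L^2,1/(4\kappa)\}$.

\textbf{Step 1.} \emph{The iterates are bounded.} By (B), some $n\in I_{k_j}$
has $d(T_n)\le2^{-k_j}\le2^{-j}$. Since $T_nx^*=x^*$,
\begin{equation}\label{fejer}
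\|w_j-x^*\|\le\|w_j-T_nx_j\|+\|T_nx_j-T_nx^*\|\le\|x_j-x^*\|+2^{1-j}.
\end{equation}
The mapping $I-\alpha_jA$ has Lipschitz constant at most
$(1-2\kappa\alpha_j+L^2\alpha_j^2)^{1/2}\le1-\kappa\alpha_j/2$. As
$2^{1-j}\le\alpha_j$, we obtain
\[
\|x_{j+1}-x^*\|\le(1-\kappa\alpha_j/2)\|x_j-x^*\|+\alpha_j(1+\|Ax^*\|).
\]
Thus $\{x_j\}$ is bounded, and so are $\{w_j\}$, $\{y_j\}$ and $\{Ay_j\}$.

\textbf{Step 2.} \emph{A recursion for $s_j=\|x_j-x^*\|^2$.} The parallelogram
law and \eqref{fejer} give
\[
\|y_j-x^*\|^2\le s_j-\tfrac14\|x_j-w_j\|^2+O(2^{-j}).
\]
Strong monotonicity gives
\[
s_{j+1}\le(1-2\kappa\alpha_j)\|y_j-x^*\|^2
-2\alpha_j\langle Ax^*,y_j-x^*\rangle+\alpha_j^2\|Ay_j\|^2 .
\]
Therefore $s_{j+1}\le(1-2\kappa\alpha_j)s_j+\alpha_j\gamma_j$, where, for a
suitable constant $M$,
\[
\gamma_j=-\frac{\|x_j-w_j\|^2}{8\alpha_j}
-2\langle Ax^*,y_j-x^*\rangle+M\alpha_j .
\]

\textbf{Step 3.} \emph{Convergence.} Suppose that $\gamma_j\ge c>0$ along a
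subsequence. Along it $\|x_j-w_j\|^2=O(\alpha_j)$, so $x_j-w_j\to0$ and
$x_j-y_j\to0$. Pass to a further subsequence with $x_j\rightharpoonup z$. Lemma
\ref{cluster}(i) gives $z\in\cF$. Along this subsequence
$\limsup_j\gamma_j\le-2\langle Ax^*,z-x^*\rangle\le0$, a contradiction. Hence
$\limsup_j\gamma_j\le0$ for the whole sequence, and $s_j\to0$ by Lemma \ref{xu}.
\end{proof}

We come to the lower bound. For a sequence $\delta=\{\delta_n\}$ of nonnegative
numbers, let $\Omega_\delta(\cN)$ consist of the sequences in $\Omega(\cN)$ with
\begin{equation}\label{delta}
\Dev(T_n,T_{n+1})\le\delta_n\quad(n\ge1),\qquad
\sum_{n=1}^\infty\Dev(T_n,T_{n+1})<\infty .
\end{equation}
The method is allowed to know $\delta$.

\begin{theorem}\label{negative}
Suppose that $\cN$ does not satisfy \textup{(B)} and that
$\sum_n\delta_n=\infty$.
\begin{enumerate}
\item[(a)] Suppose that $C$ is not contained in a line, and let $\Omega'$ be the
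set of sequences in $\Omega_\delta(\cN)$ whose terms are Lipschitzian
self-mappings of $C$. There is no randomized method whose outputs, for every
input in $\Omega'$, almost surely converge weakly to a point of $\cF$.
\item[(b)] In the setting of \textup{(a)}, let $0\in C$ and $0\le r_0<R/2$.
There is no randomized method that, for every input in $\Omega'$, almost surely
satisfies
\begin{equation}\label{error}
\limsup_{t\to\infty}\|z_t-P_{\cF}0\|\le r_0 .
\end{equation}
\item[(c)] Let $C$ be the closed unit ball of $H=\ell^2$ and let
$0\le r_0<1/2$. No deterministic method satisfies \eqref{error} for all
sequences in $\Omega_\delta(\cN)$ that consist of continuous affine mappings
$C\to H$ and have exactly one common fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a trap, a number $r>0$ and a method. The method may be randomized if the
trap is strong, and is deterministic otherwise. Let $\Omega_{\cK}$ be the set of
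sequences in $\Omega_\delta(\cN)$ with all terms in $\cK$. Assume that
\begin{itemize}
\item[(H)] for every input in $\Omega_{\cK}$ for which $\cF$ is a single point
$p$, almost surely $\limsup_t\|z_t-p\|<r$.
\end{itemize}
In Steps 1--3 we find an infinite branch $(B_s,p_s)$, an input in
$\Omega_{\cK}$ with limit $B_\infty$, and times $t_s\to\infty$, such that on
this input, almost surely,
\begin{equation}\label{follow}
\|z_{t_s}-p_s\|<r\quad\text{for all large }s.
\end{equation}
Step 4 deduces the three assertions. For $n>m\ge0$ put
\[
\lambda_{m,n}=\min\Bigl\{1,\sum_{m<i<n}\delta_i\Bigr\}.
\]
Then $\lambda_{m,m+1}=0$, $0\le\lambda_{m,n+1}-\lambda_{m,n}\le\delta_n$, and
$\lambda_{m,n}=1$ for large $n$.

\textbf{Step 1.} \emph{The method determines a division into blocks.} The blocks
must be fixed before a member of $\cN$ is selected. We therefore provide for
both possibilities in each block: that it permits a positive defect, and that
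it does not.

By induction on $k$ we define $m_k$ and, for each word $\sigma\in\{0,1\}^k$, a
state $(B^\sigma,p^\sigma)$ and a list $T^\sigma_1,\dots,T^\sigma_{m_k}$ in
$\cK$. The list will extend those of the prefixes of $\sigma$, and it will
satisfy
\begin{equation}\label{invariant}
\Fix(B^\sigma)\subset\Fix(T_n^\sigma)\quad(n\le m_k),\qquad
T^\sigma_{m_k}=B^\sigma\quad(k\ge1).
\end{equation}
Start with $m_0=0$, the root and the empty list.

Let $k\ge1$, $m=m_{k-1}$ and $\varepsilon=2^{-k-1}$. Fix a word $\sigma$ of
length $k-1$, write $(B,p)$ for its state, and take $G$ from (T3). The
\emph{trial sequence} of $\sigma$ consists of $T^\sigma_1,\dots,T^\sigma_m$
followed by
\[
(1-\lambda_{m,n})B+\lambda_{m,n}G,\qquad n>m.
\]
All its terms fix $p$, and it is eventually equal to $G$. So it is admissible,
with $\cF=\{p\}$.

Run the method on the trial sequence. Choose $t=t(\sigma)\ge k$ with
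\begin{equation}\label{near}
\mathbb P(\|z_t-p\|<r)\ge1-\varepsilon
\end{equation}
if such a time exists, and put $t=k$ otherwise. Next choose $N>m$ with
\begin{equation}\label{indices}
\lambda_{m,N}=1,\qquad\mathbb P(n_1,\dots,n_t\le N)\ge1-\varepsilon .
\end{equation}
Apply (T3) to the points $q_1,\dots,q_t$ of this run, obtaining $U$ and a child
$(B',p')$. Finally choose $N'>N$ with $\lambda_{N,N'}=1$.

Let $m_k$ be the largest of the numbers $N'$ over the finitely many words
$\sigma$ of length $k-1$. The word $\sigma0$ keeps the state $(B,p)$, and
$T_n^{\sigma0}=B$ for $n\in I_k$. The word $\sigma1$ receives the state
$(B',p')$, and
\[
T_n^{\sigma1}=
\begin{cases}
(1-\lambda_{m,n})B+\lambda_{m,n}U,&m<n\le N,\\
(1-\lambda_{N,n})U+\lambda_{N,n}B',&N<n\le m_k.
\end{cases}
\]
These mappings lie in $\cK$. Since $B$, $U$ and $B'$ fix every point of
$\Fix(B')$, property \eqref{invariant} is preserved.

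\textbf{Step 2.} \emph{Properties of one block.} For $n\in I_k$, the convexity
of $d$ and \eqref{defect} give
\begin{equation}\label{blockdefect}
d(T_n^{\sigma0})=0,\qquad d(T_n^{\sigma1})\le d(U)\le2\varepsilon=2^{-k}.
\end{equation}
Each block after the first starts with the mapping that ended the preceding
block, and $T_N^{\sigma1}=T_{N+1}^{\sigma1}=U$. The deviations $\Dev(B,G)$,
$\Dev(B,U)$ and $\Dev(U,B')$ are all at most $\frac14+\frac12<1$. Hence all
lists and all trial sequences satisfy the first condition in \eqref{delta}. The
sum of the consecutive deviations in the last block of $\sigma1$ is at most
\begin{equation}\label{variation}
\Dev(B,U)+\Dev(U,B')\le2^{-k}+\Dev(B,B').
\end{equation}

Now take any admissible input that begins with the list of $\sigma1$, and run
the method on it with the same seed as on the trial sequence. Suppose that in
the trial run $n_i\le N$ and $Uq_i=Gq_i$ for all $i\le t$. By induction on $i$,
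the two runs then make the same evaluations and receive the same values up to
time $t$. So they have the same output $z_t$. By \eqref{indices} and (T3), this
happens outside an event of probability at most $2\varepsilon$. Consequently, if
\eqref{near} holds, then on every such input
\begin{equation}\label{transfer}
\mathbb P\bigl(\|z_{t(\sigma)}-p^\sigma\|\ge r\bigr)\le3\cdot2^{-k-1}.
\end{equation}

\textbf{Step 3.} \emph{Selection of the input.} Since (B) fails, there is
$\{a_n\}\in\cN$ for which
\[
K=\Bigl\{k\ge1:\min_{n\in I_k}a_n>2^{-k}\Bigr\}
\]
is infinite. Follow the infinite word whose $k$th letter is $1$ exactly when
$k\in K$. Its lists define a sequence $\{T_n\}$ in $\cK$, and its states run
through an infinite branch $(B_s,p_s)$. By \eqref{blockdefect},
$d(T_n)\le a_n$ for all $n$.

By \eqref{variation} and (T1), the sequence $\{T_n\}$ satisfies \eqref{delta}.
It therefore converges uniformly, and its limit is $B_\infty$ by
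\eqref{invariant}. By \eqref{invariant} and (T2), each $T_n$ fixes every point
of the nonempty set $\Fix(B_\infty)$. Conversely, a common fixed point is fixed
by the limit. Thus $\{T_n\}\in\Omega_{\cK}$ and $\cF=\Fix(B_\infty)$.

The trial sequence of each prefix of our word also lies in $\Omega_{\cK}$.
Indeed, it consists of an initial part of $\{T_n\}$ followed by nonexpansive
mappings, and it is eventually constant. On this trial sequence (H) implies
that $\mathbb P(\|z_t-p\|<r)\to1$. So \eqref{near} holds for every prefix.
For $s\ge0$, let $\sigma$ be the prefix just before the $(s+1)$st letter $1$,
and put $t_s=t(\sigma)$. Then $p^\sigma=p_s$ and $t_s\to\infty$. Estimate
\eqref{transfer} and the Borel--Cantelli lemma give \eqref{follow}.

\textbf{Step 4.} \emph{Conclusion.} In each case suppose that the method in
question exists.

(a) Take distinct $u,v\in C$, put $\theta=r=\|u-v\|/5$, and use the trap of
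Lemma \ref{plane}. Then $\Omega_{\cK}\subset\Omega'$, and $\cF\subset Q$ for
every input in $\Omega_{\cK}$. The projection $P_Q$ depends on only two
coordinates, so it turns weak convergence into strong convergence. After
replacing $z_t$ by $P_Qz_t$, we may therefore assume that on each input in
$\Omega_{\cK}$ the outputs almost surely converge strongly to a point of $\cF$.
In particular (H) holds. But \eqref{follow} gives, for large $s$,
\[
\|z_{t_{s+1}}-z_{t_s}\|\ge\|u-v\|-2\theta-2r=\|u-v\|/5,
\]
which contradicts convergence.

(b) Choose $r$ with $r_0<r<R/2$, and then $v\in C$ and $\theta>0$ with
$\|v\|-2\theta>2r$. Use Lemma \ref{plane} with $u=0$. Hypothesis (H) follows
from \eqref{error}. For the input of Step 3 we have $\|P_{\cF}0\|\le\theta$.
Hence, for large even $s$,
\[
\|z_{t_s}-P_{\cF}0\|\ge\|p_s\|-r-\theta\ge\|v\|-2\theta-r>r,
\]
contrary to \eqref{error}.

(c) Choose $r>r_0$ and $\theta>0$ with $1-2\theta>2r$, and use Lemma
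\ref{affine}. Again (H) holds. The input of Step 3 is affine and has exactly one
common fixed point, of norm at most $\theta$. Thus
$\|z_{t_s}-P_{\cF}0\|\ge1-2\theta-r>r$ for large $s$, contrary to \eqref{error}.
\end{proof}

The next theorem shows that the constant $R/2$ is exact. It also shows that
Theorem \ref{negative}(a) fails on a segment, and that Theorem
\ref{negative}(c) fails in finite dimensions. Its methods use no information
about the defects.

\begin{theorem}\label{upper}
Let $C$ be bounded, let $\{T_n\}$ be admissible, and let $\bar u_n$ be given by
\eqref{means}.
\begin{enumerate}
\item[(a)] We have $\limsup_n\|\frac12\bar u_n-P_{\cF}0\|\le R/2$.
\item[(b)] Suppose that $C$ is finite-dimensional. Let $X_n\subset C$ be a
finite $n^{-2}$-net of $C$, and let $z_n$ be a point of least norm in
\[
\{\bar u_n\}\cup\{x\in X_n:\|x-T_nx\|\le1/n\}.
\]
Then $z_n\to P_{\cF}0$ if $\cF$ is a single point, if $\dim\cF=\dim C$, or if
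the $T_n$ have a common Lipschitz constant. In particular, if $C$ is a segment,
then $z_n\to P_{\cF}0$ for every admissible sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $x^*=P_{\cF}0$, so that $\langle z-x^*,x^*\rangle\ge0$ for $z\in\cF$.

(a) Lemma \ref{cluster}(ii) gives
$\liminf_n\langle\bar u_n-x^*,x^*\rangle\ge0$. It remains to use
\[
\|\tfrac12\bar u_n-x^*\|^2
=\tfrac14\|\bar u_n\|^2-\langle\bar u_n-x^*,x^*\rangle .
\]

(b) The set $C$ is compact, and all cluster points of $\{z_n\}$ lie in $\cF$ by
Lemma \ref{cluster}. This settles the first case. In the other two it is enough
to prove $\limsup_n\|z_n\|\le\|x^*\|$.

Let $\dim\cF=\dim C$ and let $y$ be a relative interior point of $\cF$. For
large $n$, a point of $X_n$ nearest to $y$ lies in $\cF$. Hence
$\limsup_n\|z_n\|\le\|y\|$, and we let $y\to x^*$.

Finally, let $M$ be a common Lipschitz constant. A point $x\in X_n$ nearest to
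$x^*$ satisfies $\|x-T_nx\|\le(1+M)n^{-2}\le1/n$ for large $n$. Hence
$\|z_n\|\le\|x^*\|+n^{-2}$ for large $n$.
\end{proof}

Theorems \ref{positive}, \ref{negative} and \ref{upper}(a) combine to give the
following dichotomy.

\begin{corollary}\label{dichotomy}
Suppose that $C$ is not contained in a line, and let $A$ be Lipschitzian and
strongly monotone. For a family $\cN$ of null sequences the following are
equivalent.
\begin{enumerate}
\item[(i)] $\cN$ satisfies \textup{(B)}.
\item[(ii)] Some deterministic method converges strongly to the solution of
\eqref{VI} for every input in $\Omega(\cN)$.
\item[(iii)] Some randomized method almost surely converges weakly to a point of
$\cF$ for every input in $\Omega(\cN)$.
\end{enumerate}
If moreover $C$ is bounded and $0\in C$, then the least $r_0\ge0$ for which a
method can guarantee \eqref{error} on $\Omega(\cN)$ is $0$ when \textup{(B)}
holds and $R/2$ when it fails. This value is the same for deterministic methods
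and for almost sure guarantees of randomized methods.
\end{corollary}

For nonincreasing bounds on the defects, condition \eqref{coupling} cannot be
relaxed by any method.

\begin{corollary}\label{monotone}
Let $C$ and $A$ be as in the first sentence of Corollary \ref{dichotomy}, and
let $\cN$ consist of nonincreasing null sequences. Then
\textup{(i)--(iii)} hold if and only if there is one sequence
$\{\alpha_n\}\subset(0,1]$ that satisfies \eqref{steps}, and satisfies
\eqref{coupling} for every $\{a_n\}\in\cN$. They fail for the family of all
nonincreasing null sequences.
\end{corollary}

\begin{proof}
Given $\{\alpha_n\}$, choose increasing $m_k$ with $\alpha_{m_k}\le2^{-k}$. Then
\eqref{coupling} implies (B). Conversely, assume (B) and put $\alpha_n=1/k$ for
$n\in I_k$. This sequence satisfies \eqref{steps}. For $\{a_n\}\in\cN$, large
$k$ and $n\in I_k$, monotonicity gives
$a_n\le\min_{i\in I_{k-1}}a_i\le2^{1-k}$. So $a_n/\alpha_n\le k2^{1-k}\to0$.
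Finally, for any blocks, the nonincreasing null sequence equal to $1/k$ on $I_k$
violates the inequality in (B) for every $k$.
\end{proof}

Without monotonicity, there is considerable room beyond \eqref{coupling}.

\begin{corollary}\label{density}
Let $A$ be Lipschitzian and strongly monotone. The iteration \eqref{method} with
$m_k=2^{k^2}$, $k\ge1$, converges strongly to the solution of \eqref{VI} for
every admissible sequence such that either
\begin{enumerate}
\item[(i)] $\sum_nd(T_n)^q<\infty$ for some $q>0$, or
\item[(ii)] the set $Z=\{n:T_n\text{ is nonexpansive}\}$ has positive lower
density.
\end{enumerate}
On the other hand, if $C$ is not contained in a line, then no method converges
to a common fixed point for all admissible sequences for which $Z$ has upper
density one.
\end{corollary}

\begin{proof}
In case (i), $|I_k|\ge2^{k^2-1}$ gives
$\min_{n\in I_k}d(T_n)=O(2^{-k^2/q})$. In case (ii), $Z$ meets $I_k$ for all
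large $k$, because $m_{k-1}/m_k\to0$. So Theorem \ref{positive} applies.

For the last assertion, take any blocks and choose $k_1<k_2<\cdots$ with
$m_{k_{i+1}-1}\ge i\,m_{k_i}$. Put $a_n=1/k_i$ on $I_{k_i}$ and $a_n=0$
elsewhere. This null sequence vanishes on a set of upper density one, and it
violates the inequality in (B) for each $k_i$. Thus the family of null sequences
that vanish on a set of upper density one fails (B), and Theorem
\ref{negative}(a) applies.
\end{proof}

\begin{remark}
We close by relating these results to earlier work and stating their limits.
\begin{enumerate}
\item Let $\alpha_n>0$ satisfy \eqref{steps}, and put
$\delta_n=\alpha_n/(\alpha_1+\dots+\alpha_n)$. Then $\delta_n/\alpha_n\to0$, and
$\sum_n\delta_n=\infty$ by the Abel--Dini theorem. Hence the inputs in Theorem
\ref{negative} can be required to satisfy \eqref{slow}. So, if $C$ is not
contained in a line, \eqref{coupling} cannot simply be deleted from
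\cite[Theorem 1]{KO}, even if \eqref{KO} is replaced by a scheme with adaptive
step sizes, inertial terms or additional projections.

\item The assumption $\sum_n\delta_n=\infty$ in Theorem \ref{negative} is
necessary. If $\delta$ is summable, then \eqref{defect} and \eqref{delta} give
the known bound $d(T_n)\le2\sum_{i\ge n}\delta_i$, and Theorem \ref{positive}
applies.

\item An affine mapping with defect at most $a_n$ on the unit ball is
$(1+a_n/2)$-Lipschitzian. Thus in Theorem \ref{negative}(c) the obstruction
persists for Lipschitz bounds tending to $1$. We have not extended that part to
randomized methods. Also, our lower bounds concern general sequences
$\{T_n\}$, and we claim nothing about the powers of a single mapping.

\item Forcing a limiting procedure to change its answer infinitely often is a
classical technique; see Gold \cite{Gold} and \cite{BHNS}. Condition (B) is
analogous to the interval condition in Talagrand's characterization of meager
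filters \cite{Tal}. Once \eqref{fejer} is available, the proof of Theorem
\ref{positive} follows the usual analysis of averaged hybrid steepest descent.
The contributions here are the traps, which keep the common fixed points exact
while the defects tend to zero, the block rule in \eqref{method}, and the
resulting characterization with the constant $R/2$.
\end{enumerate}
\end{remark}

\end{document}
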